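\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title{Degrees of freedom for sup-norm tests: an exact \v{S}id\'ak bound and sharp separation requirements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhu (2018) tests possibly nonlinear hypotheses in Gaussian regression by minimizing a norm of $L$ sample moments over the null. We determine how far the critical value and the separation requirement of this method can be lowered. Our results are for the sup-norm and known noise variance, in the worst case over designs and over hypotheses of a given type. The main step extends \v{S}id\'ak's inequality: the sup-norm distance from a centered Gaussian vector with variances at most one to a subspace of codimension $d$ is stochastically dominated by the largest absolute value of $d$ independent standard normals. For nulls that are unions of affine subspaces of codimension $d$ in the space of standardized moments, the smallest valid critical value is therefore exactly \v{S}id\'ak's value for $d$ tests, whatever $L$ is. If curvature up to $\kappa\le1$ is allowed, it is $\sqrt{2\log(d+\kappa L)}+o(1)$ as $d+\kappa L\to\infty$. Over this larger class, the smallest separation that any test can guarantee is
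$\max\{\sqrt{2\log d}+\sqrt{2\log L},\ 2\sqrt{2\log(1+\kappa L)}\}$,
up to an additive constant that depends only on the two error levels.
\end{abstract}

\section{Introduction}

When an efficiently weighted quadratic form in $L$ moments is minimized over $k$ identified linear parameters, its null distribution has $L-k$ degrees of freedom \cite{sargan,hansen}. This rule rests on rotation invariance. The sup-norm is not rotation invariant, and it is usually applied to moments that have not been decorrelated. Our goal is to find out whether a count of degrees of freedom exists for the sup-norm, and what becomes of it when the hypothesis is nonlinear.

We take the setting from Zhu \cite{zhu}. The data satisfy
\[
Y_i=g(V_i;\theta^*)+W_i,\qquad i=1,\dots,n,
\]
where $g$ is known, the covariates $V$ are fixed, $\theta^*\in\R^p$, and $W\sim\mathcal N(0,\sigma^2I_n)$. Until Section 4, $\sigma$ is known. The null hypothesis is $H_0:h(\theta^*)\in\Omega$, where $h:\R^p\to\R^m$, the set $\Omega$ is closed, and some $\theta$ satisfies $H_0$. The test uses instruments $X\in\R^{n\times L}$ with $\frac1n\sum_iX_{ij}^2=1$ for every $j$. The number of restrictions is a theme of \cite{zhu}, where it is argued that the sup-norm test needs $L+m-p>0$ to have power. However, the size of $L+m-p$ enters neither the critical values nor the required separation distances given there.

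We make three contributions. First, we prove an extension of \v{S}id\'ak's inequality. For linear models and linear restrictions of full rank, it shows that $L+m-p$ is exactly the number of tests for which one has to correct in the worst case. Second, we show that curvature $\kappa$ adds $\kappa L$ to this count, and that a single quadratic restriction already requires the addition. Third, we prove lower bounds on the separation needed by any test, together with upper bounds that match them up to an additive constant.

\subsection{The test and the classes of hypotheses}

We standardize the moments by writing
\[
S=\frac{X^TY}{\sigma\sqrt n},\qquad \mu(\theta)=\frac{X^Tg(V;\theta)}{\sigma\sqrt n},\qquad Z=\frac{X^TW}{\sigma\sqrt n}.
\]
Then $S=\mu(\theta^*)+Z$. The coordinates of $Z$ are standard normal and can have any correlation matrix. Let $\rho(x,M)=\inf_{y\in M}\|x-y\|_\infty$, and put
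\[
M=\{\mu(\theta):h(\theta)\in\Omega\},\qquad T=\rho(S,M),\qquad \Delta=\rho(\mu(\theta^*),M).
\]
With $q=\infty$ and threshold $r$, the optimal slack in the program of \cite{zhu} is $(\sigma T/\sqrt n-r)_+$. Apart from ties, that test therefore rejects when $T$ exceeds a critical value. Its separation requirement is a lower bound on $\Delta$.

Throughout, $\ell(x)=\sqrt{2\log x}$ for $x\ge1$. For errors $\alpha$ and $\beta$, the union bound in \cite{zhu} gives
\begin{equation}\label{eq:zhu}
\text{critical value }\ \ell(2L/\alpha),\qquad\text{separation }\ \ell(2L/\alpha)+\ell(2L/\beta).
\end{equation}
The concentration bounds in \cite{zhu} have leading terms $\E\|Z\|_\infty$ and $2\E\|Z\|_\infty$. For orthogonal instruments these are again asymptotic to $\ell(L)$ and $2\ell(L)$.

A \emph{problem} is a choice of $(n,p,V,X,g,h,\Omega)$ with $L$ instruments. For $1\le d\le L$ and $0\le\kappa\le1$ we consider three classes of problems.
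\begin{itemize}
\item $\cA(d)$: the set $M$ is convex, and $M+E=M$ for some subspace $E\subseteq\R^L$ of codimension $d$.
\item $\cB(d)$: the same, without convexity.
\item $\cC(d,\kappa)$: for each $x\in M$ there is a subspace $E_x$ of codimension $d$ such that
\begin{equation}\label{eq:curv}
\rho(x+e,M)\le\kappa\|e\|_2^2\qquad\text{for all }e\in E_x\text{ with }\kappa\|e\|_2^2\le1.
\end{equation}
\end{itemize}
Condition \eqref{eq:curv} is what we mean by curvature at most $\kappa$. Each class grows with $d$, and $\cA(d)\subseteq\cB(d)\subseteq\cC(d,0)\subseteq\cC(d,\kappa)$. Every problem belongs to $\cB(L)$.

For example, let $g(V;\theta)=V\theta$ and $h(\theta)=H\theta$ with $H$ of rank $m$. If $X^TV$ is injective on $\ker H$ and $L+m>p$, then $E=X^TV\ker H$ shows that the problem is in $\cB(L+m-p)$. It is in $\cA(L+m-p)$ if $\Omega$ is also convex. When $X=V$, the count is $m$.

For a nonlinear example, take an \emph{orthogonal design}: $g(V;\theta)=V\theta$, $X=V$ and $V^TV=nI_p$. Here $L=p$ and $\mu(\theta)=\sqrt n\,\theta/\sigma$. Split $\theta$ into $\theta_{(1)}\in\R^m$ and $\theta_{(2)}\in\R^{p-m}$, and let $h(\theta)=\theta_{(1)}-\phi(\theta_{(2)})$, where each component of $\phi$ has a $2B$-Lipschitz gradient. Taylor's formula along the level sets of $h$ gives \eqref{eq:curv}, for any $\Omega$, with
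\begin{equation}\label{eq:example}
d=m,\qquad\kappa=B\sigma/\sqrt n.
\end{equation}

\subsection{Comparison with earlier work}

Our main inequality is $\PP\{\rho(Z,E)\le t\}\ge(2\Phi(t)-1)^d$ for subspaces $E$ of codimension $d$. The case $E=\{0\}$ is due to \v{S}id\'ak \cite{sidak} and Khatri \cite{khatri}. The case of independent coordinates follows from the Gaussian form of Vaaler's theorem on sections of the cube \cite{vaaler,bgmn}. Barthe's reverse Brascamp--Lieb inequality \cite{barthe} covers covariances that are isotropic in a position determined by $E$; the corresponding volume bound is due to Ball \cite{ball}. To our knowledge, the inequality for an arbitrary subspace together with an arbitrary correlation matrix is new. The strengthenings of \v{S}id\'ak's inequality in \cite{royen,acs,mnt} concern intersections and sums of symmetric convex sets and do not involve such a count.

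The proof uses two known tools. One is Lewis's change of density \cite{lewis}, which assigns weights of total mass $d$ to the coordinates. For curved hypotheses we bound the weights from below, as is done in optimization \cite{brand}. The other is the reduction from even log-concave functions to Gaussian functions, due to Nakamura and Tsuji \cite{nt} and used by Milman \cite{milman} to reprove the Gaussian correlation inequality. The form we need is an instance of the Gaussian forward-reverse Brascamp--Lieb principle of Milman, Nakamura and Tsuji \cite[Theorem 1.10]{mnt}; we include their doubling argument for completeness. The new ingredient is Lemma \ref{lem:gauss}. It shows that the Lewis weights, which do not depend on the correlations, give Gaussian constant one for every correlation matrix.

On the statistical side, Andrews and Mikusheva \cite{am} use curvature to bound quadratic minimum distance statistics. Blanchard, Carpentier and Gutzeit \cite{bcg} find Euclidean separation rates for rounded convex nulls up to logarithmic factors. Andrews, Roth and Pakes \cite{arp} profile linear nuisance parameters out of a max statistic and simulate critical values for a given covariance. Simulation can give a smaller value than ours for a particular design. Our question is what holds for all designs.

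The quantity $\ell(d)$ is the classical threshold for detecting one nonzero mean \cite{is}, and $\ell(d)+\ell(L-d)$ is the threshold for exact support recovery \cite{bnst}. Our lower bounds for flat nulls are close relatives of these facts. The lower bound for curved nulls combines coset coding \cite{ow} with smooth bumps placed on a packing, a device from functional estimation \cite{nem,kz}.

\subsection{Feasibility of noisy linear systems}

The inequality also applies to the noisy Farkas problem raised in \cite{zhu}. Consider $L$ equations $A\theta=b$ in which some variables are free and the others are nonnegative. Suppose that the columns of the free variables have rank $L-d$, with $d\ge1$. We observe $b$ with centered jointly Gaussian errors whose variances are at most $\sigma^2$ and whose correlations are unknown. If the system is feasible, then the smallest sup-norm residual of the observed system is at most $\sigma t$ with probability at least $(2\Phi(t)-1)^d$. By duality, this controls all certificates of infeasibility with unit $l_1$-norm at once, at the cost of $d$ independent tests.

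\subsection{Organization of this paper}

Section 2 states the inequality and the results on critical values and separation. Section 3 evaluates the bounds numerically. Section 4 treats unknown variance and non-Gaussian noise. The proofs are in the supplementary materials.

\section{Main results}

We write $G,G_1,G_2,\dots$ for independent standard normal variables, and $\varphi$ and $\Phi$ for their density and distribution function.

\begin{theorem}\label{thm:sidak}
Let $E\subseteq\R^L$ be a subspace of codimension $d\ge1$. There are weights $c_1,\dots,c_L\in[0,1]$ with $\sum_jc_j=d$, depending only on $E$, such that for every centered Gaussian vector $Z$ with $\max_j\E Z_j^2\le1$ and all $t_1,\dots,t_L>0$,
\begin{equation}\label{eq:box}
\PP\Big\{Z\in E+\prod_{j=1}^L[-t_j,t_j]\Big\}\ \ge\ \prod_{j=1}^L\big(2\Phi(t_j)-1\big)^{c_j}.
\end{equation}
In particular, for all $t>0$,
\begin{equation}\label{eq:sidak}
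\PP\{\rho(Z,E)\le t\}\ \ge\ \big(2\Phi(t)-1\big)^d=\PP\Big\{\max_{j\le d}|G_j|\le t\Big\}.
\end{equation}
\end{theorem}

\noindent\textbf{Remarks.} Equality holds in \eqref{eq:sidak} if $Z\sim\mathcal N(0,I_L)$ and $E$ is a coordinate subspace. It also holds if $Z=(G,\dots,G)$ and $E=\{x:\sum_jx_j=0\}$. In the second example the $l_q$-distance from $Z$ to $E$ is $L^{1/q}|G|$, so no bound in terms of $d$ alone is possible for finite $q$.

\subsection{Critical values and Type I error}

For a class $\mathcal P$, let $t^*_\alpha(\mathcal P)$ be the smallest $t$ such that $\PP\{T>t\}\le\alpha$ for every problem in $\mathcal P$ and every $\theta^*$ satisfying $H_0$. \v{S}id\'ak's critical value for $d$ tests is
\[
s_{d,\alpha}=\Phi^{-1}\Big(\frac{1+(1-\alpha)^{1/d}}2\Big).
\]

\begin{theorem}\label{thm:crit}
Let $\alpha\in(0,1)$, $1\le d\le L$ and $0\le\kappa\le1$.
\begin{itemize}
\item[(a)] $t^*_\alpha(\cA(d))=t^*_\alpha(\cB(d))=t^*_\alpha(\cC(d,0))=s_{d,\alpha}$.
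\item[(b)] With $s=\ell((d+\kappa L)/\alpha)$, we have $t^*_\alpha(\cC(d,\kappa))\le s+\min\{2,3s^{-3/2}\}$.
\item[(c)] For fixed $\alpha$, along any sequence of $(L,d,\kappa)$ with $d+\kappa L\to\infty$,
\[
t^*_\alpha(\cC(d,\kappa))=\ell(d+\kappa L)+o(1).
\]
\end{itemize}
\end{theorem}

\subsection{Separation and Type II error}

Let $\delta^*_{\alpha,\beta}(\mathcal P)$ be the infimum of all $\delta>0$ with the following property: every problem in $\mathcal P$ admits a test whose Type I error is at most $\alpha$ and whose Type II error is at most $\beta$ whenever $\Delta\ge\delta$. The test can be any randomized function of $Y$ and can be tailored to the problem.

\begin{theorem}\label{thm:sep}
Let $\alpha,\beta>0$ and $\alpha+\beta<1$. For all $1\le d\le L$ and $0\le\kappa\le1$,
\begin{align}
\delta^*_{\alpha,\beta}(\cA(d))&=\ell(d)+O(1),\label{eq:sepA}\\
\delta^*_{\alpha,\beta}(\cB(d))&=2\ell(d)+O(1),\label{eq:sepB}\\
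\delta^*_{\alpha,\beta}(\cC(d,\kappa))&=\max\big\{\ell(d)+\ell(L),\ 2\ell(1+\kappa L)\big\}+O(1),\label{eq:sepC}
\end{align}
where each $O(1)$ is bounded in absolute value by a constant depending only on $\alpha$ and $\beta$. The lower bounds hold already for orthogonal designs.
\end{theorem}

The upper bounds in \eqref{eq:sepA} and \eqref{eq:sepB} are attained by rejecting when $T>s_{d,\alpha}$. With $z_\beta=\max\{\Phi^{-1}(1-\beta),0\}$, this test has Type II error at most $\beta$ as soon as
\begin{equation}\label{eq:explicit}
\Delta>s_{d,\alpha}+z_\beta\ \text{ in }\cA(d),\qquad\qquad\Delta>s_{d,\alpha}+s_{d,\beta}\ \text{ in }\cB(d).
\end{equation}
The upper bound in \eqref{eq:sepC} uses a different test, defined in \eqref{eq:test}. We make no claim about its computational cost.

\subsection{Discussion}

As $L\to\infty$, the leading terms $\ell(L)$ and $2\ell(L)$ of \eqref{eq:zhu} are optimal over $\cC(d,\kappa)$ if and only if $\log(d+\kappa L)/\log L\to1$. In the example \eqref{eq:example}, with $B\sigma\le\sqrt n$, the effective number of restrictions is
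\[
m+B\sigma p/\sqrt n.
\]
For fixed $m$, $B>0$ and $\sigma$, the worst-case critical value thus stays bounded exactly when $p=O(\sqrt n)$.

The two terms in \eqref{eq:sepC} have different causes. The first arises because $E_x$ can change with $x$. Our example is the hypothesis that at least $\lceil d/2\rceil$ coefficients vanish, which is a union of subspaces; we do not determine whether this term is needed for smooth submanifolds. The second term is forced by one smooth restriction. For $d=1$, curvature affects the critical value once $\kappa L$ is large, but it affects the worst-case separation only once $\kappa L$ exceeds about $L^{1/4}$.

\section{Numerical illustration}

The table evaluates \eqref{eq:zhu}, $s_{d,\alpha}$ and \eqref{eq:explicit} at $\alpha=\beta=0.05$. No simulation is involved.
\begin{center}
\begin{tabular}{|cc|cc|ccc|}
\hline
&&\multicolumn{2}{c|}{Critical value}&\multicolumn{3}{c|}{Sufficient separation}\\
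$L$&$d$&\eqref{eq:zhu}&$s_{d,\alpha}$&\eqref{eq:zhu}&$\cB(d)$&$\cA(d)$\\
\hline
60&1&3.95&1.96&7.89&3.92&3.60\\
60&15&3.95&2.93&7.89&5.86&4.57\\
1000&1&4.60&1.96&9.21&3.92&3.60\\
1000&15&4.60&2.93&9.21&5.86&4.57\\
\hline
\end{tabular}
\end{center}
For a fixed violation of the sample moments, $\Delta$ is proportional to $\sqrt n$. In these rows, the sample size at which power is guaranteed in $\cA(d)$ is therefore smaller than the one given by \eqref{eq:zhu} by a factor of about $3$ to $6.5$.

\section{Extensions}

\subsection{Unknown noise variance}

Suppose that $\nu=n-\rank X\ge1$, and let $\nu\hat\sigma^2$ be the residual sum of squares from regressing $Y$ on $X$. The statistic $\sigma T/\hat\sigma$ can be computed without knowing $\sigma$.

\begin{proposition}\label{prop:student}
For every problem in $\cC(d,0)$ with $\nu\ge1$, under $H_0$, the statistic $\sigma T/\hat\sigma$ is stochastically dominated by $\max_{j\le d}|G_j|/\sqrt{\chi^2_\nu/\nu}$, where $\chi_\nu^2$ is independent of the $G_j$. For some problem in $\cA(d)$ the two laws are equal.
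\end{proposition}

\subsection{Non-Gaussian noise and bounded responses}

Joint normality is needed for \eqref{eq:sidak}. To see this, fix $u>0$. If $|G|\le u$, set every $Z_j$ equal to $G$. Otherwise draw the $Z_j$ independently from the normal tail beyond $\pm u$ on the side of $G$. Each $Z_j$ is standard normal. For $E=\{x:\sum_jx_j=0\}$ we have $\rho(Z,E)=|L^{-1}\sum_jZ_j|$. If $u<t<\E[G\mid G>u]$, then $\PP\{\rho(Z,E)>t\}$ tends to $\PP\{|G|>u\}>\PP\{|G|>t\}$ as $L\to\infty$.

A weaker bound does survive. It needs only the known fact that the $l_1$-sensitivities of a $d$-dimensional subspace sum to at most $d$; see \cite{ls}.

\begin{proposition}\label{prop:sub}
Let $E$ have codimension $d\ge1$. Suppose that $\E e^{\lambda Z_j}\le e^{\lambda^2/2}$ for all $\lambda\in\R$ and all $j$, the joint law being arbitrary. Then $\PP\{\rho(Z,E)>t\}\le2de^{-t^2/2}$ for all $t>0$.
\end{proposition}

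By Hoeffding's lemma, this applies with $\sigma=1/2$ to independent responses $Y_i\in[0,1]$ with means $g(V_i;\theta^*)$. For such responses, $\ell(2d/\alpha)$ is a valid critical value in $\cC(d,0)$.

\appendix
\section{Supplementary materials}

\subsection{Preliminary}

We use $\ell(xy)\le\ell(x)+\ell(y)$ and $\PP\{|G|>s\}\le e^{-s^2/2}$ without comment. The latter gives $s_{d,\alpha}\le\ell(d/\alpha)$. For $s>0$,
\begin{equation}\label{eq:soft}
\E(|G|-s)_+^2=2\varphi(s)\int_0^\infty u^2e^{-su-u^2/2}\,du\le e^{-s^2/2}\min\{1,2s^{-3}\}.
\end{equation}
The bound $\PP\{G>a\}\ge a\varphi(a)/(1+a^2)$ shows that, for fixed $\tau>0$ and all large $N$,
\begin{equation}\label{eq:mills}
N\,\PP\{|G|>\ell(N)-\tau\}\ge e^{\tau\ell(N)/2}.
\end{equation}
For $\kappa=0$, the weights in the next lemma are the $l_1$ Lewis weights of $E^\perp$.

\begin{lemma}\label{lem:lewis}
Let $E\subseteq\R^L$ have codimension $d\ge1$, and let $\kappa\ge0$. There are a $d\times L$ matrix $U$ with kernel $E$ and columns $u_j$, and weights $c_j\in[0,1]$ with $\sum_jc_j=d$, such that with $\omega_j=\max\{c_j,\kappa\}$,
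\begin{equation}\label{eq:lewis}
\|u_j\|_2^2=c_j\omega_j\quad\text{for all }j,\qquad\sum_{j:\,c_j>0}\frac{u_ju_j^T}{\omega_j}=I_d.
\end{equation}
Moreover, every $y\in\R^L$ can be written as $y=e+r$ with $e\in E$ and
\begin{equation}\label{eq:split}
\kappa\|e\|_2^2+\|r\|_\infty^2\le\sum_j\omega_jy_j^2.
\end{equation}
\end{lemma}

\begin{proof}
Start with any $d\times L$ matrix $U$ with kernel $E$. Let $J=\{j:u_j\ne0\}$, and set $c_j=0$ for $j\notin J$. Minimize
\[
F(\omega)=\log\det\Big(\sum_{j\in J}\frac{u_ju_j^T}{\omega_j}\Big)+\sum_{j\in J}\omega_j
\]
over $\omega\in(0,\infty)^J$ subject to $\omega_j\ge\kappa$. If the columns indexed by $B$ form a basis, then $F(\omega)\ge\log(\det U_B)^2+\sum_{j\in B}(\omega_j-\log\omega_j)$. Every $j\in J$ lies in some such $B$. Hence the sublevel sets are compact and a minimizer $\omega$ exists.

Multiplying $U$ on the left by an invertible matrix changes $F$ by a constant, so we may assume $\sum_{j\in J}u_ju_j^T/\omega_j=I_d$. Optimality gives $\partial_jF=1-\|u_j\|_2^2/\omega_j^2\ge0$, with equality if $\omega_j>\kappa$. Thus $c_j=\|u_j\|_2^2/\omega_j$ satisfies $\omega_j=\max\{c_j,\kappa\}$. Taking traces gives $\sum_jc_j=d$, and $u_ju_j^T/\omega_j\preceq I_d$ gives $c_j\le1$.

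Given $y$, put $r_j=u_j^TUy/\omega_j$ for $j\in J$ and $r_j=0$ otherwise. Then $Ur=Uy$, so $e=y-r\in E$. We have $\sum_j\omega_je_jr_j=(Ue)^TUy=0$ and $\sum_j\omega_jr_j^2=\|Uy\|_2^2$. Therefore $\sum_j\omega_jy_j^2=\sum_j\omega_je_j^2+\|Uy\|_2^2$. Since $\omega_j\ge\kappa$, and since $\|u_j\|_2\le\omega_j$ implies $|r_j|\le\|Uy\|_2$, we obtain \eqref{eq:split}.
\end{proof}

For a problem in $\cC(d,\kappa)$ and $x\in M$, let $c_j(x)$ be the weights that the lemma gives for $E_x$ and $\kappa$. For every $w\in\R^L$ and $s\ge0$,
\begin{equation}\label{eq:key}
Q:=\sum_j\big(c_j(x)+\kappa\big)(|w_j|-s)_+^2\le1\quad\Longrightarrow\quad\rho(x+w,M)\le s+2\sqrt Q.
\end{equation}
Indeed, apply \eqref{eq:split} to $y_j=\operatorname{sign}(w_j)(|w_j|-s)_+$. Then $\|w-y\|_\infty\le s$ and $\|r\|_\infty\le\sqrt Q$, while \eqref{eq:curv} gives $\rho(x+e,M)\le Q\le\sqrt Q$.

\subsection{Proof of Theorem \ref{thm:sidak}}

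Take $U$ and $c_j$ from Lemma \ref{lem:lewis} with $\kappa=0$. The event in \eqref{eq:box} is $UZ\in U\prod_j[-t_j,t_j]$. Coordinates with $c_j=0$ have $u_j=0$ and affect neither side, so we delete them. We may thus assume that
\begin{equation}\label{eq:iso}
c_j>0,\qquad\|u_j\|_2=c_j,\qquad\sum_ju_ju_j^T/c_j=I_d.
\end{equation}
For a tuple $f=(f_1,\dots,f_L)$ of bounded positive continuous functions on $\R$, define
\[
\Pi_f(z)=\sup_{e\in E}\prod_jf_j(z_j+e_j)^{c_j},\qquad\Lambda(f)=\frac{\E\,\Pi_f(Z)}{\prod_j\big(\E f_j(G)\big)^{c_j}}.
\]
The function $\Pi_f$ is lower semicontinuous, hence measurable. Multiplying any $f_j$ by a positive constant leaves $\Lambda(f)$ unchanged.

\begin{lemma}\label{lem:gauss}
If $f_j(x)=e^{-b_jx^2/2}$ with $b_j\ge0$ for all $j$, then $\Lambda(f)\ge1$.
\end{lemma}

\begin{proof}
The numerator of $\Lambda$ is nonincreasing in each $b_j$, and the denominator $\prod_j(1+b_j)^{-c_j/2}$ is continuous. So we may assume $b_j>0$. Put $a_j=1/b_j$, $\Gamma=\sum_ja_ju_ju_j^T/c_j$ and $\Sigma=\operatorname{Cov}(UZ)$. The weighted least squares formula reads
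\begin{equation}\label{eq:wls}
\min\Big\{\sum_j\frac{c_jz_j^2}{a_j}:Uz=x\Big\}=x^T\Gamma^{-1}x.
\end{equation}
Hence $\Pi_f(z)=\exp(-\frac12(Uz)^T\Gamma^{-1}Uz)$ and $\E\,\Pi_f(Z)=(\det\Gamma/\det(\Gamma+\Sigma))^{1/2}$. We must show that
\begin{equation}\label{eq:det}
\log\det(\Gamma+\Sigma)-\log\det\Gamma\le\sum_jc_j\log(1+1/a_j).
\end{equation}

Let $\gamma_1,\dots,\gamma_d$ be the eigenvalues of $\Gamma$, with orthonormal eigenvectors $v_i$, and let
\[
\psi(x)=\log(1+1/x)-\frac1{1+x},\qquad x>0.
\]
The concave function $\log\det$ lies below its tangent at $\Gamma+I_d$. So the left side of \eqref{eq:det} is at most
\begin{equation}\label{eq:tangent}
\log\frac{\det(\Gamma+I_d)}{\det\Gamma}+\tr\big[(\Gamma+I_d)^{-1}(\Sigma-I_d)\big]=\sum_i\psi(\gamma_i)+\tr\big[(\Gamma+I_d)^{-1}\Sigma\big].
\end{equation}

By \eqref{eq:iso}, $\Gamma+I_d=\sum_j(1+a_j)u_ju_j^T/c_j$. Apply \eqref{eq:wls} with $1+a_j$ in place of $a_j$ and with $x=UZ$. The point $z=Z$ is feasible, so
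\begin{equation}\label{eq:trace}
\tr\big[(\Gamma+I_d)^{-1}\Sigma\big]\le\E\sum_j\frac{c_jZ_j^2}{1+a_j}\le\sum_j\frac{c_j}{1+a_j}.
\end{equation}

Next, $\psi'(x)=-1/(x(1+x)^2)$ is increasing, so $\psi$ is convex. Put $\pi_{ij}=(v_i^Tu_j)^2/c_j$. Then $\gamma_i=\sum_j\pi_{ij}a_j$, and \eqref{eq:iso} gives $\sum_j\pi_{ij}=1$ and $\sum_i\pi_{ij}=c_j$. By Jensen's inequality, $\sum_i\psi(\gamma_i)\le\sum_jc_j\psi(a_j)$. Inserting this and \eqref{eq:trace} into \eqref{eq:tangent} proves \eqref{eq:det}.
\end{proof}

For $K>0$, let $\cF_K$ be the set of positive even functions $f$ on $\R$ such that $\log f$ is concave and $\log f(x)+Kx^2/2$ is convex. The next proof follows \cite{nt,milman,mnt}.

\begin{lemma}\label{lem:double}
$\Lambda(f)\ge1$ for every $f\in\cF_K^L$.
\end{lemma}

\begin{proof}
Call a member of $\cF_K$ normalized if its value at $0$ is $1$. It then lies between $e^{-Kx^2/2}$ and $1$. Locally uniformly bounded concave functions have locally uniformly convergent subsequences, so the normalized tuples form a sequentially compact set. On this set the denominator of $\Lambda$ is continuous, by dominated convergence. The numerator is lower semicontinuous by Fatou's lemma, because $\Pi_f(z)$ is a supremum of continuous functions of $f$. Hence $\Lambda$ attains its infimum $\lambda$ over $\cF_K^L$, and $\lambda>0$.

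For $f_j\in\cF_K$ and $y\in\R$, define
\[
f_j^y(z)=f_j\Big(\frac{y+z}{\sqrt2}\Big)f_j\Big(\frac{y-z}{\sqrt2}\Big),\qquad(\cD f_j)(y)=\E f_j^y(G).
\]
The function $\log f_j^y(z)$ is even in each of $y$ and $z$ and is jointly concave. It becomes jointly convex after adding $K(y^2+z^2)/2$. Hence $f_j^y\in\cF_K$. Also $\cD f_j\in\cF_K$: it is log-concave by Pr\'ekopa's theorem that marginals of log-concave functions are log-concave, and $e^{Ky^2/2}\cD f_j(y)$ is log-convex by H\"older's inequality.

For $y,z\in\R^L$ and $e,e'\in E$, the shifts $(e\pm e')/\sqrt2\in E$ show that
\[
\Pi_f\Big(\frac{y+z}{\sqrt2}\Big)\,\Pi_f\Big(\frac{y-z}{\sqrt2}\Big)\ge\prod_jf_j^{y_j+e_j}(z_j+e_j')^{c_j}.
\]
Take the supremum over $e'$, replace $z$ by an independent copy $Z'$ of $Z$, and take expectations. By the definition of $\lambda$, applied to the tuple $(f_j^{y_j+e_j})_j$,
\[
\E\Big[\Pi_f\Big(\frac{y+Z'}{\sqrt2}\Big)\,\Pi_f\Big(\frac{y-Z'}{\sqrt2}\Big)\Big]\ge\lambda\prod_j(\cD f_j)(y_j+e_j)^{c_j}.
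\]
Now take the supremum over $e$, replace $y$ by $Z$, and take expectations. The vectors $(Z\pm Z')/\sqrt2$ are independent copies of $Z$, so $(\E\,\Pi_f(Z))^2\ge\lambda\,\E\,\Pi_{\cD f}(Z)$. Likewise $\E\,\cD f_j(G)=(\E f_j(G))^2$. Therefore
\[
\Lambda(f)^2\ge\lambda\,\Lambda(\cD f).
\]

Let $f$ be a minimizer. By the last inequality, every iterate $\cD^kf$ is a minimizer. After normalization, a subsequence converges to a tuple $f^\infty$, which is a minimizer by lower semicontinuity. If $\xi,\xi'$ are independent with density proportional to $f_j\varphi$, then $(\xi+\xi')/\sqrt2$ has density proportional to $(\cD f_j)\varphi$. The central limit theorem and dominated convergence therefore show that $f_j^\infty\varphi$ is proportional to a centered normal density. Since $f_j^\infty\le f_j^\infty(0)=1$, we have $f_j^\infty(x)=e^{-b_jx^2/2}$ with $b_j\ge0$. Lemma \ref{lem:gauss} gives $\lambda=\Lambda(f^\infty)\ge1$.
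\end{proof}

To prove the theorem, take $f_j(x)=\exp(-\frac K2(|x|-t_j)_+^2)$, which belongs to $\cF_K$. Then $\E f_j(G)\ge2\Phi(t_j)-1$ and $\Pi_f(z)=e^{-KD(z)^2/2}$. Here $D(z)$ is the distance from $z$ to the closed set $E+\prod_j[-t_j,t_j]$ in the norm $(\sum_jc_jz_j^2)^{1/2}$. Apply Lemma \ref{lem:double} and let $K\to\infty$ to obtain \eqref{eq:box}. Taking all $t_j=t$ gives \eqref{eq:sidak}. \qed

\subsection{Proof of Theorem \ref{thm:crit}}

Under $H_0$, write $x=\mu(\theta^*)\in M$.

(a) In $\cC(d,0)$, the set $x+E_x$ lies in the closure of $M$. So $T\le\rho(Z,E_x)$, and \eqref{eq:sidak} gives $t_\alpha^*(\cC(d,0))\le s_{d,\alpha}$. In an orthogonal design, the hypothesis $\theta_1=\dots=\theta_d=0$ is in $\cA(d)$, and under it $T$ has the law of $\max_{j\le d}|G_j|$. So $t_\alpha^*(\cA(d))\ge s_{d,\alpha}$.

(b) Use \eqref{eq:key} with $w=Z$. By \eqref{eq:soft}, $\E Q\le\alpha\min\{1,2s^{-3}\}$. By Markov's inequality, $Q\le\min\{1,2s^{-3}\}$ with probability at least $1-\alpha$. On that event $T\le s+\min\{2,3s^{-3/2}\}$.

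(c) The upper bound follows from (b). For the lower bound, note that $\ell(d+\kappa L)=\ell(\max\{d,\kappa L\})+o(1)$. If $d\ge\kappa L$, it suffices to use (a), since $s_{d,\alpha}\ge\ell(d)-o(1)$ by \eqref{eq:mills}. It remains to treat $N=\kappa L\to\infty$. Take an orthogonal design, $\theta^*=0$, and the paraboloid
\[
M=\Big\{y\in\R^L:y_L=\kappa\sum_{j<L}y_j^2\Big\}.
\]
Its tangent hyperplanes satisfy \eqref{eq:curv}, so the problem is in $\cC(1,\kappa)\subseteq\cC(d,\kappa)$. Fix $\tau>0$, let $t=\ell(N)-2\tau$, and let $R$ be the number of $j<L$ with $|Z_j|>t+\tau$. If $T\le t$, some $y\in M$ has $\|Z-y\|_\infty\le t$, and then
\[
\kappa R\tau^2\le y_L\le|Z_L|+t.
\]
By \eqref{eq:mills}, $\kappa\,\E R\ge\frac12e^{\tau\ell(N)/2}$ for large $N$. Since $R$ is binomial and $\E R\to\infty$, we have $R\ge\E R/2$ with probability tending to one. Hence $\PP\{T\le t\}\to0$. As $\tau$ is arbitrary, (c) follows. \qed

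\subsection{Proof of the upper bounds in Theorem \ref{thm:sep}}

In $\cA(d)$ and $\cB(d)$, the test that rejects when $T>s_{d,\alpha}$ has level $\alpha$ by Theorem \ref{thm:crit}. In $\cA(d)$, the function $\rho(\cdot,M)$ is convex and $1$-Lipschitz for the sup-norm. It therefore has a subgradient $v$ at $\mu(\theta^*)$ with $\|v\|_1\le1$. So $T\ge\Delta+v^TZ$, where $v^TZ$ is centered normal with variance at most one. In $\cB(d)$, the identity $M+E=M$ gives $T\ge\Delta-\rho(Z,E)$, and \eqref{eq:sidak} applies. This proves \eqref{eq:explicit}, and with it the upper bounds in \eqref{eq:sepA} and \eqref{eq:sepB}.

For $\cC(d,\kappa)$, put
\[
s_1=\ell\Big(\frac{10d}\alpha\Big),\quad s_2=\ell\Big(\frac{10(1+\kappa L)}\alpha\Big),\quad s_3=\ell\Big(\frac{2L}\beta\Big),\quad s_4=\ell\Big(\frac{10(1+\kappa L)}\beta\Big).
\]
Accept $H_0$ if and only if some $x\in M$ satisfies
\begin{equation}\label{eq:test}
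\sum_jc_j(x)\big(|S_j-x_j|-s_1\big)_+^2<\frac15\quad\text{and}\quad\kappa\sum_j\big(|S_j-x_j|-s_2\big)_+^2<\frac15.
\end{equation}
The acceptance region is a union of open sets, hence measurable. Under $H_0$, take $x=\mu(\theta^*)$. By \eqref{eq:soft} and Markov's inequality, each condition fails with probability at most $\alpha/2$.

For any $\theta^*$, with probability at least $1-\beta$ we have both $\|Z\|_\infty\le s_3$ and $\kappa\sum_j(|Z_j|-s_4)_+^2\le1/5$. Suppose that this event occurs and that \eqref{eq:test} holds for some $x$. Put $w=\mu(\theta^*)-x=(S-x)-Z$ and $s=\max\{s_1+s_3,s_2+s_4\}$. Then
\begin{align*}
(|w_j|-s)_+&\le(|S_j-x_j|-s_1)_+,\\
(|w_j|-s)_+&\le(|S_j-x_j|-s_2)_++(|Z_j|-s_4)_+.
\end{align*}
In \eqref{eq:key}, use the first bound for the terms with weight $c_j(x)$ and the second for those with weight $\kappa$. This gives $Q\le\frac15+\frac45=1$, so $\Delta\le s+2$. The Type II error is therefore at most $\beta$ whenever $\Delta>s+2$, which is the upper bound in \eqref{eq:sepC}. \qed

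\subsection{Proof of the lower bounds in Theorem \ref{thm:sep}}

We use an orthogonal design. Then $S\sim\mathcal N(\mu,I_L)$ is sufficient, and $\mu=\mu(\theta^*)$ ranges over $\R^L$. Let $\eta=(1-\alpha-\beta)/2$. To prove $\delta^*_{\alpha,\beta}\ge\delta$, it is enough to find one prior on $M$ and one on $\{\mu:\rho(\mu,M)\ge\delta\}$ under which the laws of $S$ are within $\eta$ in total variation.

\begin{lemma}\label{lem:count}
There is a constant $A$, depending only on $\eta$, with the following property. Let $k,l\ge1$ be integers such that $\delta=(\ell(k)-A)_++(\ell(l)-A)_+$ is positive. Let $P_j$ be the mixture of $\mathcal N(\mu,I_{k+l-1})$ with $\mu$ uniform on the vectors in $\{0,\delta\}^{k+l-1}$ that have exactly $j$ zeros. Then $P_k$ and $P_{k-1}$ are within $\eta$ in total variation.
\end{lemma}

\begin{proof}
Let $A\ge1$, $a=(\ell(k)-A)_+$ and $b=(\ell(l)-A)_+$. After a translation, the two possible means are $-a$ and $b$. Let $w=\PP\{|G|\le A\}\ge1/2$, and let $\varrho$ be the law of $G$ given $|G|\le A$. Comparing densities on $[-A,A]$ gives
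\[
\mathcal N(-a,1)\ge\epsilon_0\varrho,\quad\mathcal N(b,1)\ge\epsilon_1\varrho,\qquad\epsilon_0=we^{-aA-a^2/2},\quad\epsilon_1=we^{-bA-b^2/2}.
\]
So we may generate the data as follows. Erase each coordinate independently, with probability $\epsilon_0$ or $\epsilon_1$ according to its mean. Draw the erased coordinates from $\varrho$, and the others from the normalized remainder of their law.

Given the numbers of unerased coordinates of the two kinds, the data have the same law under both priors, by exchangeability. These numbers are independent binomials. They have $k$ and $l-1$ trials under $P_k$, and $k-1$ and $l$ trials under $P_{k-1}$. The likelihood ratio of $\mathrm{Bin}(k-1,1-\epsilon_0)$ to $\mathrm{Bin}(k,1-\epsilon_0)$ at $i$ is $(k-i)/(k\epsilon_0)$. By the Cauchy--Schwarz inequality, their total variation distance is at most
\[
\frac12\sqrt{\frac{1-\epsilon_0}{k\epsilon_0}}.
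\]
If $a>0$, then $k\epsilon_0=we^{A^2/2}$. If $a=0$, then $\epsilon_0=w$ and $1-w\le e^{-A^2/2}$. In both cases the fraction under the root is at most $2e^{-A^2/2}$. The second binomial is handled in the same way. The total distance is at most $\sqrt2e^{-A^2/4}$, which is at most $\eta$ for large $A$.
\end{proof}

Suppose that $k+l-1\le L$. Let $M$ be the set of vectors in which at least $k$ of the first $k+l-1$ coordinates vanish. Extend the two priors of the lemma by zeros. The first is supported on $M$, and the second at distance $\delta$ from $M$. So this hypothesis requires separation at least $\ell(k)+\ell(l)-2A$. We use three choices.
\begin{itemize}
\item If $k=d$ and $l=1$, the problem is in $\cA(d)$. This gives the lower bound in \eqref{eq:sepA}.
\item If $k=\lceil d/2\rceil$ and $l=d+1-k\ge d/2$, the problem is in $\cB(d)$. This gives the lower bound in \eqref{eq:sepB}.
\item If $k=\lceil d/2\rceil$ and $l=L+1-k\ge L/2$, then $M$ is a union of subspaces of codimension $k\le d$, so the problem is in $\cC(d,0)$. This gives the term $\ell(d)+\ell(L)$ in \eqref{eq:sepC}.
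\end{itemize}
The term $2\ell(1+\kappa L)$ is $O(1)$ when $\kappa L$ is bounded. The next lemma covers the remaining case and completes the proof.

\begin{lemma}
There is a constant $N_0$, depending only on $\eta$, such that the following holds when $\kappa\le1$ and $\kappa L\ge N_0$. There is a function $\phi:\R^{L-1}\to\R$ with $2\kappa$-Lipschitz gradient whose graph $M$ defines a problem in $\cC(1,\kappa)$ that requires separation at least $2\ell(\kappa L)-3$.
\end{lemma}

\begin{proof}
Put $N=\kappa L$, $k=L-1$, and
\[
a=\ell(N)-1,\qquad\delta=2a-1,\qquad s=\frac{4\delta}\kappa,\qquad\epsilon=\PP\{|G|>a\},\qquad r=\Big\lfloor\frac{\epsilon k}4\Big\rfloor.
\]
Limits below are as $N\to\infty$, uniformly in $L\ge N$. By \eqref{eq:mills}, $\epsilon\ge e^{\ell(N)/2}/N$, so $\epsilon k\to\infty$. Also $1/N\le s/k\le16\ell(N)/N$ for large $N$. Hence $s\le k$ and $s\log(ek/s)=o(\epsilon k)$. For large $N$, the number of words in $\mathbb F_2^k$ of weight at most $s$ is therefore at most
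\begin{equation}\label{eq:ball}
(ek/s)^s\le2^r/4.
\end{equation}

\emph{Step 1: two distant cosets.} Let $\mathsf H$ be a uniformly random $r\times k$ matrix over $\mathbb F_2$. Let $J\subseteq\{1,\dots,k\}$ contain each index independently with probability $\epsilon$, and let $\mathsf H_J$ consist of the columns in $J$. By \eqref{eq:ball}, the probability that $\ker\mathsf H$ contains a nonzero word of weight at most $s$ is at most $1/4$. A union bound over nonzero combinations of rows gives
\[
\PP\{\rank\mathsf H_J<r\}\le2^r(1-\epsilon/2)^k\le e^{-\epsilon k/4}.
\]
By Markov's inequality, we can fix $\mathsf H$ so that its kernel contains no such word and $\PP_J\{\rank\mathsf H_J<r\}\le2e^{-\epsilon k/4}\le\eta$. In particular, $\mathsf H$ has rank $r$. By \eqref{eq:ball}, some coset of $\ker\mathsf H$ contains no word of weight at most $s$.

Map the two bits to $\pm a$, and let $\mathsf C_0,\mathsf C_1\subseteq\{\pm a\}^k$ be the images of the kernel and of this coset. Each point of $\mathsf C_0$ differs from every other point of $\mathsf C_0\cup\mathsf C_1$ in more than $s$ coordinates.

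\emph{Step 2: the priors.} Take the uniform priors on $\mathsf C_0\times\{0\}$ and $\mathsf C_1\times\{0\}$. The laws $\mathcal N(\pm a,1)$ have a common part of mass $\epsilon$. So the data can be generated from the random set $J$ and the bits outside $J$, in the same way under both priors. When $\rank\mathsf H_J=r$, the bits outside $J$ are independent and uniform under either coset. The two laws of $S$ are therefore within $\eta$ in total variation.

\emph{Step 3: the restriction.} Define
\[
\phi(x)=\delta\Big[1-\sum_{y\in\mathsf C_0}\Big(1-\frac{\|x-y\|_2^2}s\Big)_+^2\Big],\qquad M=\{(x,\phi(x)):x\in\R^k\}.
\]
Points of $\mathsf C_0$ are more than $2a\sqrt s\ge2\sqrt s$ apart, so the summands have disjoint supports. Each summand is continuously differentiable, and inside its support its Hessian has eigenvalues in $[-4/s,8/s]$. Hence $\nabla\phi$ is Lipschitz with constant $8\delta/s=2\kappa$, and the tangent hyperplanes of $M$ satisfy \eqref{eq:curv}. Since $\phi$ vanishes on $\mathsf C_0$, the first prior is supported on $M$.

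Finally, let $x'\in\mathsf C_1$, and suppose that $\|x-x'\|_\infty<\delta$. For each $y\in\mathsf C_0$, more than $s$ coordinates satisfy $|x_j-y_j|>2a-\delta=1$. So $\|x-y\|_2^2>s$ for all such $y$, and $\phi(x)=\delta$. It follows that $\rho((x',0),M)\ge\delta=2\ell(N)-3$.
\end{proof}

\subsection{Proofs of Propositions \ref{prop:student} and \ref{prop:sub}}

For Proposition \ref{prop:student}, recall that $T\le\rho(Z,E_x)$ under $H_0$, with $x=\mu(\theta^*)$. The projection of $Y$ orthogonal to the columns of $X$ is independent of $Z$. The variable $\nu\hat\sigma^2/\sigma^2$ is a possibly noncentral chi-square with $\nu$ degrees of freedom, so it stochastically dominates $\chi^2_\nu$. Conditioning on $\hat\sigma$ and applying \eqref{eq:sidak} gives the claim. Equality holds for the hypothesis $\theta_1=\dots=\theta_d=0$ in an orthogonal design with $n=L+\nu$.

For Proposition \ref{prop:sub}, take $U$ and $c_j$ from Lemma \ref{lem:lewis} with $\kappa=0$. By duality, for each value of $Z$ we have $\rho(Z,E)=v^TZ$ for some $v=U^T\xi$ with $\|v\|_1=1$. By \eqref{eq:lewis}, $\xi=\sum_{j:c_j>0}v_ju_j/c_j$. Hence $\|\xi\|_2\le1$ and $|v_j|=|u_j^T\xi|\le c_j$. Jensen's inequality gives
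\[
e^{t\rho(Z,E)}\le\sum_j|v_j|e^{t|Z_j|}\le\sum_jc_je^{t|Z_j|}.
\]
The right side has expectation at most $2de^{t^2/2}$, and Markov's inequality finishes the proof. \qed

\end{document}
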